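\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title[Log-Sobolev inequalities for the Sinkhorn flow]{Logarithmic Sobolev inequalities of optimal order for the Sinkhorn flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn flow is the small-step limit of the standard algorithm for entropic optimal transport.
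Srinivasan and Slotine showed that its free marginal dissipates entropy through a nonlocal Dirichlet form.
They derived a logarithmic Sobolev inequality (LSI) for this form, assuming a curvature bound and a sign condition on a third moment along the unknown trajectory.
Can the LSI be obtained from the cost and the marginals alone?
We show that it can, uniformly in time and with the optimal dependence on the regularization $\eps$.
The constant is of order $\eps$ for Lipschitz semiconcave costs on bounded domains, when the target is log-concave or has bounded log-density and the source is arbitrary.
It is also of order $\eps$ for the quadratic cost on $\R^d$, with a strongly log-concave source and a smooth target satisfying the classical LSI.
For costs which are only Lipschitz it is of order $\eps^2$, and this property characterizes the targets satisfying the classical LSI.
Except on non-convex domains, the constants are explicit and dimension-free.
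\end{abstract}

\maketitle

\section{Introduction}

A logarithmic Sobolev inequality says that a system relaxing to equilibrium cannot stall: it dissipates free energy at a rate at least proportional to the amount which remains.
For the Fokker-Planck equation, the Bakry-\'Emery theorem \cite{BGL} deduces this from convexity of the potential, which can be checked before the equation is solved.
We look for statements of this kind for the dynamics which solves Schr\"odinger's problem of finding the most likely coupling of two observed particle distributions \cite{Leonard}.
In static form, this is the \textit{entropic optimal transport} problem
\begin{align}
\label{eq:eot}
\min_{\pi\in\Pi(\mu,\nu)}\E_\pi[c]+\eps H(\pi|\mu\otimes\nu),
\end{align}
where $\Pi(\mu,\nu)$ is the set of couplings, $H$ the relative entropy, and $\eps>0$ a temperature.

The Sinkhorn algorithm for \eqref{eq:eot} \cite{Cuturi,Nutz} is a mirror descent \cite{Leger,AKL}, and letting its step size vanish gives the \textit{Sinkhorn flow} of Karimi, Hsieh and Krause \cite{KHK}.
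Along this flow the left marginal of $\pi_t$ is the source $\mu$, while the right marginal $\rho_t$ approaches the target $\nu$, with $H(\rho_t|\nu)=O(1/t)$.
Srinivasan and Slotine \cite{SS} found the exact dissipation rate in terms of the \textit{chemical potential} $u=\log(d\rho/d\nu)$:
\begin{align}
\label{eq:debruijn}
\frac{d}{dt}H(\rho_t|\nu)=-I(\pi_t),\qquad I(\pi):=\E_\pi\big[\Var_\pi(u(Y)\,|\,X)\big].
\end{align}
This leads to their \textit{Sinkhorn LSI},
\begin{align}
\label{eq:lsi}
H(\rho|\nu)\le\frac1{2\lambda}I(\pi).
\end{align}
They prove \eqref{eq:lsi} (Theorem 3, \cite{SS}) provided that, at all times,
\begin{align}
\label{eq:SS}
\Gamma_2(u)\ge\lambda\Gamma(u)\qquad\text{and}\qquad\E_\pi\big[(u-\E_\pi[u|X])^3\big]\ge0,
\end{align}
where $\Gamma,\Gamma_2$ are carr\'e du champ operators built from $\pi_t$.
Both conditions concern the solution, and \cite{SS} leaves open how the curvature condition relates to the marginals.
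The second condition already fails when $\mu$ and $\nu$ are standard Gaussians (Remark~\ref{rem:gauss}).
On finite state spaces, BenAbdallah and Dlala \cite{BD} obtain exponential decay for a flow of this type from a Poincar\'e inequality and an entropy-variance comparison on a compact set of potentials.
To our knowledge, \eqref{eq:lsi} has not been proved with a constant polynomial in $\eps$ for any general class of continuous marginals.

More is known about the discrete algorithm; see \cite{CDG,DelMoral} and the survey \cite{DJ}.
On convex bodies, Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} contract the dual gap at a rate of order $\eps^2$ for semiconcave costs, and of order $\eps$ in some cases, such as a bilinear cost with a log-concave marginal.
Chiarini, Conforti, Greco and Tamanini \cite{CCGT} contract the entropy of the optimal plan relative to the iterates.
Their rate is of order $\eps$ under Hessian bounds on the marginals, and of order $\eps^2$ for Lipschitz costs with bounded Hessian.
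These results indicate which orders to expect, but they do not bound the instantaneous dissipation $I$ from below.
In the limit $\eps\to0$ the dissipation becomes a weighted gradient energy, to which the classical LSI applies \cite{DKPS}.
At positive temperature it does not, and
\[
I(\pi)\le\Var_\rho(u),\qquad\text{whereas}\qquad H(\rho|\nu)=\log\E_\rho\big[e^{-(u-\E_\rho u)}\big].
\]
So \eqref{eq:lsi} asks us to bound an exponential moment by a conditional variance.

In this work we prove \eqref{eq:lsi} with no assumption on the trajectory.
It holds on a whole convex set of potentials, which contains the standard initial condition and is preserved by the flow.
The constant $\lambda$ is of order $\eps$ for semiconcave costs on bounded domains and for the quadratic cost on $\R^d$, and of order $\eps^2$ for Lipschitz costs (Theorem~\ref{thm:main}).
Only in the quadratic case is anything required of $\mu$.
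None of these orders can be improved, and the Lipschitz statement is equivalent to the classical LSI for $\nu$ (Corollary~\ref{cor:sharp} and Remark~\ref{rem:gauss}).

The results are organized in four parts.
We first construct the flow and state the inequality.
We then treat Lipschitz costs, replacing $u$ by a regularized potential whose gradient is controlled by the local dissipation.
The third part treats the quadratic cost by a comparison along the heat flow, and the fourth proves optimality.
We end with applications to the convergence of the coupling and to stopping times.

\section{Background}

\subsection{Entropic optimal transport and the Sinkhorn flow}

Let $X$ be a Polish space, $Y\subseteq\R^d$ a closed set, $\mu,\nu$ probability measures on $X,Y$, and $c:X\times Y\to\R_+$ a measurable cost.
We also write $X,Y$ for the coordinate variables.
To a potential $g:Y\to\R$, measured in units of $\eps$, we associate
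\begin{align}
\label{eq:potentials}
\varphi_g(x)=\log\int e^{g(y)-c(x,y)/\eps}\nu(dy),\qquad
A_g(y)=\log\int e^{-\varphi_g(x)-c(x,y)/\eps}\mu(dx),
\end{align}
and the probability measure
\[
\pi_g(dx,dy)=e^{g(y)-\varphi_g(x)-c(x,y)/\eps}\mu(dx)\nu(dy).
\]
Its marginals are $\mu$ and $\rho=e^u\nu$, where $u=g+A_g$.
If $u=0$, then $\pi_g$ solves the Schr\"odinger system, and it is the minimizer of \eqref{eq:eot} whenever the minimum is finite (Theorem 2.1, \cite{Nutz}).
The Sinkhorn flow is $\partial_tg_t=-u_t$ with $\pi_t=\pi_{g_t}$, or in integral form
\begin{align}
\label{eq:flow}
g_t=e^{-t}g_0+\int_0^te^{s-t}(-A_{g_s})\,ds.
\end{align}
The standard initial condition, used in \cite{SS}, is $g_0=0$.

\subsection{Notation}

We drop the subscript $g$ when it is fixed.
The conditional laws $\pi(dy|x)$ and $\pi(dx|y)$ are defined for every $x$ and $y$ by normalizing the integrands in \eqref{eq:potentials}.
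Following \cite{SS}, we write $Q=\E_\pi[\,\cdot\,|X]$ and $P=\E_\pi[\,\cdot\,|Y]$, so that $I(\pi)=\E_\pi[(u-Qu)^2]$.
For a probability measure $\eta$, let $\Ent_\eta(f)=\int f\log(f/\!\int f\,d\eta)\,d\eta$.
Thus $H(\rho|\nu)=\Ent_\nu(e^u)$.
With $\Theta(s):=se^s-e^s+1\ge0$,
\begin{align}
\label{eq:variational}
\Ent_\eta(e^f)=\min_{a\in\R}\ e^a\int\Theta(f-a)\,d\eta.
\end{align}

\subsection{Definitions and classical inequalities}

\begin{definition}[Classical LSI]
A probability measure $\nu$ on $\R^d$ satisfies ${\rm LS}(\sigma^2)$ if
\[
\Ent_\nu(e^f)\le\frac{\sigma^2}2\int|\nabla f|^2e^f\,d\nu\qquad\text{for all }f\in C_c^\infty(\R^d).
\]
\end{definition}

By truncation, this extends to smooth $f$ with $e^f\in L^1(\nu)$.
By mollification, it extends to Lipschitz $f$, with $|\nabla f|$ replaced by any bounded continuous function which dominates it Lebesgue-a.e.
We use the following known facts.

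\begin{enumerate}
\item[(F1)] If $\nu$ satisfies ${\rm LS}(\sigma^2)$, then it has \textit{Gaussian tails}: $\int e^{\delta|y|^2}d\nu<\infty$ for some $\delta>0$ (\S5.4, \cite{BGL}).
Moreover, $\nu*\mathcal N(0,\tau\,{\rm Id})$ satisfies ${\rm LS}(\sigma^2+\tau)$ \cite{Chafai}.
\item[(F2)] If $\eta\propto e^{-\Phi}dy$ with $\Phi-\frac k2|y|^2$ convex and $k>0$, then $\eta$ satisfies ${\rm LS}(1/k)$, the Poincar\'e inequality $\Var_\eta(f)\le\frac1k\int|\nabla f|^2d\eta$, and Talagrand's inequality $\mathcal W_2^2(\eta',\eta)\le\frac2kH(\eta'|\eta)$ \cite{BGL,OV}.
\item[(F3)] Rothaus' lemma (Lemma 5.1.4, \cite{BGL}): for a bounded function $z$ and a constant $z_0$,
\[
\Ent_\eta(z^2)\le\Ent_\eta\big((z-z_0)^2\big)+2\int(z-z_0)^2d\eta.
\]
\item[(F4)] Localization (\cite{FG}, after \cite{LS}): let $Y$ be compact and convex, and $f_1,f_2\in C(Y)$.
Consider the log-concave probability measures $\eta$ on $Y$ with $\int f_1d\eta\ge0$, and suppose there is one.
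Then the supremum of $\int f_2d\eta$ over these measures is attained at a Dirac mass, or at a measure with log-affine density on a segment.
\end{enumerate}

\subsection{Assumptions}

We work in one of three settings, each with its own class $\G$ of potentials.

\begin{enumerate}
\item[(S)] \textit{Semiconcave cost.}
$Y$ is the closure of a bounded connected open set with Lipschitz boundary, and has diameter $D$.
For every $x$, the function $c(x,\cdot)$ is $L$-Lipschitz, and $c(x,\cdot)-\frac\Lambda2|\cdot|^2$ is concave on each segment in $Y$, where $\Lambda\ge0$.
The class $\G$ consists of the $L/\eps$-Lipschitz functions, and
\[
K:=(2LD+\Lambda D^2)/\eps.
\]
The target satisfies one of the following:
\begin{enumerate}
\item[(S1)] $Y$ is convex and $\nu=e^{-\psi}\eta$, where $\eta$ is a log-concave probability measure on $Y$ and $\sup\psi-\inf\psi\le\omega$;
\item[(S2)] $\nu$ has a Lebesgue density on $Y$ bounded above and away from zero.
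\end{enumerate}
\item[(L)] \textit{Lipschitz cost.}
$Y=\R^d$, every $c(x,\cdot)$ is $L$-Lipschitz, and $\nu$ satisfies ${\rm LS}(\sigma^2)$.
Again $\G$ consists of the $L/\eps$-Lipschitz functions.
\item[(Q)] \textit{Quadratic cost.}
$X=Y=\R^d$ and $c=\frac12|x-y|^2$.
The marginals are $\mu=e^{-U}dx$ and $\nu=e^{-V}dy$, with $U,V\in C^2$, $\nabla^2U\ge\alpha>0$ and $-\beta\le\nabla^2V\le\beta$, and $\nu$ satisfies ${\rm LS}(\sigma^2)$.
We put
\[
b:=\max\{1,\sqrt{\beta/\alpha}\}/\eps,\qquad B_g(y):=|y|^2/(2\eps)-g(y).
\]
The class $\G$ consists of those $g$ for which $B_g$ and $\frac b2|y|^2-B_g$ are convex.
\end{enumerate}

In (S) and (L) the source $\mu$ is arbitrary, and may be an empirical measure.
In all cases $\G$ contains $0$, and is a closed convex subset of the Banach space of continuous functions with finite norm $\norm g=\sup_Y|g(y)|/(1+|y|^2)$.

\section{Results}

\subsection{The log-Sobolev inequality along the flow}

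We first check that the flow exists and stays in $\G$.
The Hessian estimate below is the covariance argument of Chewi and Pooladian \cite{CP}; similar bounds are propagated along the discrete algorithm in \cite{CDG,CCGT}.

\begin{lemma}[Invariance and well-posedness]
\label{lem:flow}
In each setting, $-A_g\in\G$ for all $g\in\G$, and $\rho$ has finite moments of all orders.
For $g_0\in\G$, equation \eqref{eq:flow} has a unique solution in $C([0,\infty);\G)$.
Along it, $H(\rho_t|\nu)$ is finite and locally absolutely continuous, and \eqref{eq:debruijn} holds for a.e.\ $t$.
\end{lemma}

\begin{proof}
Constants $C,C_k$ in this proof depend on the data but not on $g$.

Under (S) or (L), the $\nu$-density of $\pi(dy|x)$ has integral one and a $2L/\eps$-Lipschitz logarithm.
As $\nu$ has Gaussian tails, this logarithm is at most $C(1+|y|)$ in absolute value.
Hence $|u|\le C(1+|y|)$ and $Q(|y|^k)\le C_k$.
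In particular $A_g$ is finite, and it is $L/\eps$-Lipschitz by \eqref{eq:potentials}.

Under (Q), put $\bar\varphi=\varphi+|x|^2/(2\eps)$ and $\bar A=A+|y|^2/(2\eps)$.
Then $u=\bar A-B$, and
\[
\pi(dy|x)=e^{x\cdot y/\eps-B(y)-\bar\varphi(x)}\nu(dy),\qquad
\pi(dx|y)=e^{x\cdot y/\eps-\bar\varphi(x)-\bar A(y)}\mu(dx).
\]
Since $\nabla^2(B+V)\le b+\beta$, the Cram\'er-Rao inequality gives
\[
\nabla^2\bar\varphi(x)=\eps^{-2}\Cov(Y|X=x)\ge\eps^{-2}(b+\beta)^{-1}.
\]
Then, by (F2) and $\eps^2\alpha b^2\ge\beta$,
\begin{align}
\label{eq:hessian}
0\le\nabla^2\bar A(y)=\eps^{-2}\Cov(X|Y=y)\le\frac1{\eps^2\alpha+(b+\beta)^{-1}}\le b.
\end{align}
This says that $-A_g\in\G$.
Next let $\zeta=\nabla B(0)$ and $\xi=x/\eps-\zeta$.
We have $0\le B(y)-B(0)-\zeta\cdot y\le\frac b2|y|^2$.
Applying Jensen's inequality to the normalizing constant, we see that the $\nu$-density of $\pi(dy|x)$ is at most $\exp(|\xi||y|+C(1+|\xi|))$.
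So $Q(e^{\delta|y|^2})\le e^{C(1+|\xi|^2)}$ for some $\delta>0$, which gives the first of the bounds
\begin{align}
\label{eq:moments}
Q(|y|^k)\le C_k(1+|x|+|\zeta|)^k,\qquad P(|x|^k)\le C_k(1+|y|+|\zeta|)^k.
\end{align}
The second follows in the same way, because $\mu$ has Gaussian tails, $\bar\varphi$ is convex, and $|\nabla\bar\varphi|\le C(1+|x|+|\zeta|)$ by the first.

In every setting, these bounds show that $\rho$ has all moments.
The derivative of $g\mapsto-A_g$ along a segment of $\G$ is the operator $PQ$, so they also show that this map is Lipschitz on bounded subsets of $\G$.
The right side of \eqref{eq:flow} is a convex combination of elements of $\G$.
Picard iteration therefore gives a unique local solution in $\G$.
Under (S) and (L) it is global because $\norm u\le C$.
Under (Q), $\dot\zeta=\nabla\bar A(0)-\zeta=O(1+|\zeta|)$ by \eqref{eq:moments}.
Since $u$ depends only on $g-g(0)$, its norm is bounded in terms of $|\zeta|$, and again the solution is global.

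Finally, we repeat the computation of Theorem 2, \cite{SS}.
The moment bounds are locally uniform in time and justify Fubini's theorem.
We obtain $\partial_tu=-(u-PQu)$, and then
\[
\frac d{dt}\int ue^ud\nu=-\int(1+u)(u-PQu)\,d\rho=-\E_\pi[(u-Qu)^2].\qedhere
\]
\end{proof}

Our main result is the following.

\begin{theorem}[Sinkhorn LSI]
\label{thm:main}
For every $\eps>0$ and every $g\in\G$, the coupling $\pi_g$ satisfies $H(\rho|\nu)\le\frac1{2\lambda}I(\pi_g)$, where
\begin{align}
\label{eq:constants}
\frac1{2\lambda}=\begin{cases}
e^\omega(3+1100K)&\text{under {\rm(S1)},}\\
C_\nu(1+K)&\text{under {\rm(S2)},}\\
3+150\,\sigma^2L^2/\eps^2&\text{under {\rm(L)},}\\
5+13\,\sigma^2(\beta+b)&\text{under {\rm(Q)}.}
\end{cases}
\end{align}
Here $C_\nu$ depends only on $Y$ and the bounds on the density of $\nu$.
Consequently, the Sinkhorn flow started at any $g_0\in\G$, in particular at $g_0=0$, satisfies
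\begin{align}
\label{eq:decay}
H(\rho_t|\nu)\le e^{-2\lambda(t-s)}H(\rho_s|\nu)\qquad\text{for all }0\le s\le t.
\end{align}
\end{theorem}

The decay \eqref{eq:decay} follows from the inequality by Lemma~\ref{lem:flow} and Gr\"onwall's lemma.
We prove the inequality in the next two subsections, with $g\in\G$ fixed.

\subsection{Regularizing the chemical potential}

Assume (S) or (L), so that $u$ is $2L/\eps$-Lipschitz.
The dissipation does not control $\nabla u$, because it hardly sees small and rapid oscillations.
We remove these by subtracting a bounded correction.

\begin{definition}[Regularized potential]
Let
\[
\vartheta(x,y)=\tanh\big(u(y)-Qu(x)\big),\qquad r=P\vartheta,\qquad q=P(\vartheta^2),\qquad w=u-r.
\]
We call $w$ the \textit{regularized potential} and $q$ the \textit{local dissipation}.
\end{definition}

Both $\vartheta$ and the log-density of $\pi(dx|y)$ are Lipschitz in $y$, uniformly in $x$.
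So $r$, $q$ and $w$ are Lipschitz on $Y$.
Since $\tanh^2s\le\min\{s^2,1\}$,
\begin{align}
\label{eq:q}
r^2\le q\le1,\qquad e^w\le e^{u+1},\qquad\int qe^ud\nu\le I(\pi).
\end{align}

\begin{lemma}[Entropy comparison]
\label{lem:compare}
Let $\eta$ be a probability measure on $Y$ with Gaussian tails. Then
\[
\Ent_\eta(e^u)\le12\Ent_\eta(e^w)+3\int qe^ud\eta.
\]
\end{lemma}

\begin{proof}
For real $s,r$ we have the identity $\Theta(s+r)=e^r\Theta(s)+re^r(e^s-1)+\Theta(r)$.
The inequality $e^r\ge e^s(1+r-s)$ can be written as $r(e^s-1)\le\Theta(s)+e^r-1-r$.
Together they give
\[
\Theta(s+r)\le2e^r\Theta(s)+(e^r-1)^2.
\]
Also $\Theta(s)-(1-e^{s/2})^2=2e^s(e^{-s/2}-1+s/2)\ge0$, so $1\le2e^s+2\Theta(s)$.
Hence, for $|r|\le1$,
\[
\Theta(s+r)\le\big[2e^r+2(e^r-1)^2\big]\Theta(s)+8\sinh^2(r/2)\,e^{s+r}\le12\,\Theta(s)+3r^2e^{s+r}.
\]
Take $s=w-a$, where $e^a=\int e^wd\eta$.
Multiply by $e^a$, integrate, and use \eqref{eq:variational} and $r^2\le q$.
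\end{proof}

The gradient of $w$ involves the parametric Fisher information of the family $\pi(\cdot|y)$.
This can be as large as $\eps^{-2}$.
For a semiconcave cost, however, its integral along any segment is only of order $\eps^{-1}$, and this accounts for the two orders in \eqref{eq:constants}.

\begin{lemma}[Gradient estimate]
\label{lem:gradient}
Let $y_s=y_0+sv$, for $s$ in an interval, be a segment in $Y$.
For a.e.\ $s$, put $F(s)=\Var_{\pi(\cdot|y_s)}\big(\partial_sc(X,y_s)/\eps\big)$.
Then
\begin{align}
\label{eq:gradient}
\Big|\frac d{ds}w(y_s)\Big|\le\frac{2L|v|}\eps\,q+\sqrt{Fq},\qquad F\le\frac{L^2|v|^2}{\eps^2}\qquad\text{a.e.}
\end{align}
Under {\rm(S)} we also have, in the sense of distributions,
\begin{align}
\label{eq:fisher}
F\le\frac{d^2}{ds^2}A(y_s)+\frac{\Lambda|v|^2}\eps.
\end{align}
\end{lemma}

\begin{proof}
By Fubini's theorem, for a.e.\ $s$ both $u(y_s)$ and, for $\mu$-a.e.\ $x$, $c(x,y_s)$ are differentiable at $s$.
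The difference quotients are uniformly bounded, so we may differentiate $r$ under the integral.
Since $\tanh'=1-\tanh^2$, we get $r'=(1-q)u'-\Cov_{\pi(\cdot|y_s)}(\vartheta,\partial_sc/\eps)$.
Thus
\[
w'=qu'+\Cov_{\pi(\cdot|y_s)}(\vartheta,\partial_sc/\eps),
\]
and \eqref{eq:gradient} follows from the Cauchy-Schwarz inequality.

Under (S), let $k=\Lambda|v|^2/\eps$ and $\ell_s(x)=ks-\partial_s^+c(x,y_s)/\eps$, where $\partial_s^+$ is the right derivative.
By semiconcavity, $\ell_s(x)$ is nondecreasing in $s$.
The function $A(y_s)+ks^2/2$ is convex by H\"older's inequality, and its right derivative is $a(s)=\int\ell_s\,d\pi(\cdot|y_s)$.
As $s'\downarrow s$,
\[
a(s')-a(s)\ge\int\ell_s\,\big[d\pi(\cdot|y_{s'})-d\pi(\cdot|y_s)\big]=(s'-s)\Var_{\pi(\cdot|y_s)}(\ell_s)+o(s'-s).
\]
So $F\le a'$ a.e.
Since $a$ is nondecreasing, $F\,ds\le da$, which is \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(L)}]
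By \eqref{eq:gradient} and $q\le\sqrt q$, we have $|\nabla w|\le3L\sqrt q/\eps$ a.e., and the right side is bounded and continuous.
So ${\rm LS}(\sigma^2)$ and \eqref{eq:q} give $\Ent_\nu(e^w)\le\frac{9e}2\sigma^2L^2\eps^{-2}I(\pi)$.
Now apply Lemma~\ref{lem:compare}, noting that $54e<150$.
\end{proof}

To use \eqref{eq:fisher} we need an estimate in which $F$ appears only through an integral.
The next lemma provides it.
We then pass from $(e^{w/2}-z_0)^2$ to the entropy by Rothaus' lemma, as is usual in the Hardy-type approach to the classical LSI \cite{BG}.

\begin{lemma}[Absorption]
\label{lem:absorb}
Let $\eta$ be an absolutely continuous probability measure on a bounded interval or domain.
Let $w$ be Lipschitz, with $|\nabla w|\le\kappa q+\sqrt{Fq}$ a.e., for some functions $q,F\ge0$ and a constant $\kappa$.
For $z=e^{w/2}$ and a constant $z_0>0$, put
\[
f=\big(\max\{z,z_0/2\}-z_0\big)^2,\qquad N=\int|\nabla f|\,d\eta.
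\]
Then $(z-z_0)^2\le4f$.
If moreover $\int fF\,d\eta\le\kappa N$, then $N\le2.62\,\kappa\int qe^wd\eta$.
\end{lemma}

\begin{proof}
Where $z\le z_0/2$, we have $(z-z_0)^2\le z_0^2=4f$ and $\nabla f=0$ a.e.
Elsewhere $\sqrt f=|z-z_0|\le z$, and so
\[
|\nabla f|=\sqrt f\,z\,|\nabla w|\le\kappa qz^2+\sqrt{fF}\sqrt{qz^2}.
\]
With $J=\int qz^2d\eta$, it follows that $N\le\kappa J+\sqrt{\kappa NJ}$.
As $N$ is finite, $N\le\frac{3+\sqrt5}2\kappa J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(S1)}]
We keep the functions $u,w,q$ fixed and vary the measure.
With $C_0=3+1100K$, we claim that every log-concave probability measure $\eta$ on $Y$ satisfies
\begin{align}
\label{eq:claim}
\Ent_\eta(e^u)\le C_0\int qe^ud\eta.
\end{align}

This is trivial for a Dirac mass.
Suppose next that $\eta$ is log-affine on a segment.
Parametrize the segment by $s\in[0,1]$ so that $\eta$ has density $p(s)=p(0)e^{-ks}$ with $k\ge0$; then $p(0)\ge1$.
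Since $|v|\le D$ and $A$ is $L/\eps$-Lipschitz, Lemma~\ref{lem:gradient} gives
\[
|w'|\le Kq+\sqrt{Fq},\qquad\int_0^1F\,ds\le K.
\]
Define $z,f,N$ as in Lemma~\ref{lem:absorb}, with $z_0=z(0)$.
Then $f(0)=0$, and since $p$ is nonincreasing,
\begin{align}
\label{eq:needle}
f(s)p(s)\le\int_0^s|f'|p\le N,\qquad k\int f\,d\eta=-\int_0^1fp'\le\int_0^1f'p\le N.
\end{align}
The first bound gives $\int fF\,d\eta\le KN$.
By Lemma~\ref{lem:absorb} and \eqref{eq:q}, we conclude that $N\le7.2\,K\int qe^ud\eta$.

Now let $\tilde f=(z-z_0)^2\le4f$ and $m=\int\tilde f\,d\eta$.
By \eqref{eq:needle}, $m\le4N$, $km\le4N$ and $\tilde f\le4Ne^k$.
So (F3) gives
\[
\Ent_\eta(e^w)\le\Ent_\eta(\tilde f)+2m\le m\Big(2+\log\frac{4N}m\Big)+km\le12N.
\]
Here we used that $m(2+\log(4N/m))$ increases on $(0,4N]$; if $m=0$ the entropy vanishes.
Lemma~\ref{lem:compare} now yields \eqref{eq:claim}, because $144\cdot7.2<1100$.

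For a general log-concave $\eta$, let $e^a=\int e^ud\eta$.
Apply (F4) with $f_1=e^a-e^u$ and $f_2=(u-a-C_0q)e^u$, and let $\eta'$ be the resulting maximizer.
Since $\int e^ud\eta'\le e^a$, the cases already treated give
\[
\int f_2\,d\eta\le\int f_2\,d\eta'\le\Ent_{\eta'}(e^u)-C_0\int qe^ud\eta'\le0.
\]
This is \eqref{eq:claim}.

We pass to $\nu=e^{-\psi}\eta$ by the Holley-Stroock argument (\S5.1, \cite{BGL}).
By \eqref{eq:variational}, \eqref{eq:claim} and \eqref{eq:q},
\[
\Ent_\nu(e^u)\le e^{-\inf\psi}\Ent_\eta(e^u)\le e^\omega C_0\int qe^ud\nu\le e^\omega C_0I(\pi).\qedhere
\]
\end{proof}

Without convexity, a trace inequality takes the place of localization.

\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(S2)}]
Let $\Omega$ be the Lipschitz domain with closure $Y$, and $\eta$ the uniform probability measure on it.
Constants $C$ depend only on $\Omega$.
By the last step of the previous proof, it suffices to prove \eqref{eq:claim} for this $\eta$ with $C_0=C(1+K)$.

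Apply Lemma~\ref{lem:gradient} along the coordinate lines, and let $F$ be the sum of the $d$ resulting Fisher informations.
Then $|\nabla w|\le CKq+\sqrt{Fq}$ a.e., and $F\le\Delta A+d\Lambda/\eps$ as distributions on $\Omega$.
For Lipschitz $f\ge0$ with compact support in $\Omega$, this gives
\begin{align}
\label{eq:trace}
\int fF\,d\eta\le\frac L\eps\int|\nabla f|\,d\eta+\frac{d\Lambda}\eps\int f\,d\eta\le CK\norm f_{W^{1,1}(\Omega)}.
\end{align}
The outer inequality extends, with a larger $C$, to all Lipschitz $f\ge0$.
To see this, multiply $f$ by $\min\{1,(n\dist(\cdot,\partial\Omega)-1)_+\}$ and let $n\to\infty$.
The extra gradient term is at most $n\int_{\{\dist(\cdot,\partial\Omega)\le2/n\}}f\,d\eta$, which the trace estimate on Lipschitz domains bounds by $C\norm f_{W^{1,1}(\Omega)}$.

Define $z,f,N$ as in Lemma~\ref{lem:absorb}, with $z_0$ a median of $z$ under $\eta$.
The Lipschitz functions $f1_{\{z>z_0\}}$ and $f1_{\{z<z_0\}}$ each vanish on at least half of $\Omega$.
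The Sobolev-Poincar\'e inequality, applied to each, gives $\norm f_{L^p(\eta)}\le CN$ for $p=1+1/d$.
Hence $\int fF\,d\eta\le CKN$ by \eqref{eq:trace}, and Lemma~\ref{lem:absorb} gives $N\le CK\int qe^ud\eta$.

With $\tilde f=(z-z_0)^2\le4f$ and norms taken in $\eta$, Jensen's inequality gives
\[
\Ent_\eta(\tilde f)\le\frac p{p-1}\|\tilde f\|_1\log\frac{\|\tilde f\|_p}{\|\tilde f\|_1}\le\frac p{p-1}\|\tilde f\|_p\le CN.
\]
So $\Ent_\eta(e^w)\le CN$ by (F3), and Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\begin{remark}
The LSI does not come from a spectral gap of $\pi_t$.
Take $\mu=\frac12(\delta_{-1}+\delta_1)$, $\nu$ uniform on $[-1,1]$, $c=\frac12|x-y|^2$ and $g=0$.
The function $f={\rm sign}(y)$ has $\Var_\rho(f)=1$, while
\[
\E_\pi[(f-Qf)^2]\le\E_\pi[(f(Y)-X)^2]\le8e^{-1/(2\eps)}.
\]
Thus the Poincar\'e constant of Lemma 1, \cite{SS} is exponentially small, although (S1) holds with $K=12/\eps$ and $\omega=0$.
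\end{remark}

\subsection{The quadratic cost on $\R^d$}

Under (Q), the entropy is unbounded on $\G$, so the bounded quantity $q$ cannot control it.
Instead we compare conditioning on $X$ with conditioning on a noisy observation of $Y$.
The next lemma does not involve transport.
It is related to the variance-sensitive bounds for convex functions of Gaussian vectors in \cite{PV,WKChen}, but needs neither convexity nor a Gaussian measure.
The first step of its proof is the heat-flow estimate of \cite{CCSW}; see also \cite{CE}.

\begin{lemma}[Entropy and posterior variance]
\label{lem:heat}
Let $\nu=e^{-V}dy$ satisfy ${\rm LS}(\sigma^2)$, and let $\rho=e^{-W}dy=e^u\nu$ be a probability measure with finite moments of all orders.
Suppose that $\nabla V$ and $\nabla W$ are $M$-Lipschitz.
Let $Y\sim\rho$ and $Z_\tau=Y+\mathsf B_\tau$, where $\mathsf B$ is an independent standard Brownian motion.
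Then, for $\tau_0=1/(3M)$,
\[
H(\rho|\nu)\le\tfrac52(1+3M\sigma^2)\,\E\big[\Var(u(Y)\,|\,Z_{\tau_0})\big].
\]
\end{lemma}

\begin{proof}
For $0<\tau\le\tau_0$, let $\tilde\rho_\tau,\tilde\nu_\tau$ be the convolutions of $\rho,\nu$ with $\mathcal N(0,\tau\,{\rm Id})$.
Let $\rho_\tau^z\propto e^{-|y-z|^2/(2\tau)}\rho(dy)$ be the posterior, and define $\nu_\tau^z$ likewise.
Both posteriors satisfy (F2) with $k=1/(2\tau)$.
Put
\[
G_\tau=\log\frac{\tilde\rho_\tau}{\tilde\nu_\tau},\qquad\bar u_\tau(z)=\int u\,d\rho_\tau^z.
\]
Substituting $y=z+y'$ before differentiating in $z$, we find
\begin{gather*}
\nabla\log\tilde\rho_\tau=-\int\nabla W\,d\rho_\tau^z,\qquad
\nabla\log\tilde\nu_\tau=-\int\nabla V\,d\nu_\tau^z,\\
\nabla\bar u_\tau=\int\nabla u\,d\rho_\tau^z-\Cov_{\rho_\tau^z}(u,\nabla W).
\end{gather*}
Since $W=V-u$, it follows that
\begin{align}
\label{eq:three}
\nabla G_\tau=\nabla\bar u_\tau+\Cov_{\rho_\tau^z}(u,\nabla W)+\int\nabla V\,d(\nu_\tau^z-\rho_\tau^z).
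\end{align}
The measure $\nu_\tau^z$ has mean $z+\tau\nabla\log\tilde\nu_\tau(z)$ and covariance at most $2\tau$.
Therefore $(1-M\tau)|\nabla\log\tilde\nu_\tau(z)|\le|\nabla V(z)|+M\sqrt{2\tau d}$.
The same holds for $\rho$ and $W$, so $\nabla G_\tau$ grows at most linearly, uniformly in $\tau\le\tau_0$.

We use the two standard identities
\begin{align}
\label{eq:h}
\mathsf h(\tau)&:=H(\rho|\nu)-H(\tilde\rho_\tau|\tilde\nu_\tau)=\frac12\int_0^\tau\E|\nabla G_s(Z_s)|^2ds,\\
\label{eq:v}
\mathsf v(\tau)&:=\E\big[\Var(u(Y)|Z_\tau)\big]=\int_0^\tau\E|\nabla\bar u_s(Z_s)|^2ds.
\end{align}
To verify them, recall that $\hat Z_s=Z_{\tau-s}$ solves $d\hat Z_s=\nabla\log\tilde\rho_{\tau-s}(\hat Z_s)ds+d\hat{\mathsf B}_s$ for a Brownian motion $\hat{\mathsf B}$ \cite{Follmer}.
By It\^o's formula and the heat equation, $G_{\tau-s}(\hat Z_s)$ has differential $\nabla G\cdot d\hat{\mathsf B}+\frac12|\nabla G|^2ds$.
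The stochastic integral is a martingale, by the linear growth above.
The process $\bar u_{\tau-s}(\hat Z_s)$ is the square-integrable martingale of conditional expectations of $u(Y)$, and has differential $\nabla\bar u\cdot d\hat{\mathsf B}$.
Both processes end at $u(Y)$.
Taking the mean of the first increment and the second moment of the other gives \eqref{eq:h} and \eqref{eq:v}.
By the chain rule for entropy, we also have $\mathsf h(\tau)=\E\,H(\rho_\tau^{Z_\tau}|\nu_\tau^{Z_\tau})$.

\textit{Step 1: from entropy to posterior entropy.}
By (F1) and \eqref{eq:h}, $H(\tilde\rho_\tau|\tilde\nu_\tau)\le(\sigma^2+\tau)\mathsf h'(\tau)$ for a.e.\ $\tau$.
Equivalently, $H(\rho|\nu)\le\frac d{d\tau}[(\sigma^2+\tau)\mathsf h(\tau)]$.
Integrating over $[0,\tau_0]$,
\begin{align}
\label{eq:step1}
H(\rho|\nu)\le(1+3M\sigma^2)\,\mathsf h(\tau_0).
\end{align}

\textit{Step 2: from posterior entropy to posterior variance.}
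For each unit vector $\theta$, the functions $\theta\cdot\nabla W$ and $\theta\cdot\nabla V$ are $M$-Lipschitz.
So the Poincar\'e and Talagrand inequalities give
\[
|\Cov_{\rho_\tau^z}(u,\nabla W)|^2\le2\tau M^2\Var_{\rho_\tau^z}(u),\qquad
\Big|\int\nabla V\,d(\nu_\tau^z-\rho_\tau^z)\Big|^2\le4\tau M^2H(\rho_\tau^z|\nu_\tau^z).
\]
Squaring \eqref{eq:three} and averaging over $z\sim\tilde\rho_\tau$, we obtain
\[
2\mathsf h'\le3\mathsf v'+6M^2\tau\,\mathsf v+12M^2\tau\,\mathsf h.
\]
Both $\mathsf h$ and $\mathsf v$ are finite and nondecreasing, and vanish at $0$.
Integration over $[0,\tau_0]$ thus gives $2\mathsf h(\tau_0)\le\frac{10}3\mathsf v(\tau_0)+\frac23\mathsf h(\tau_0)$, that is, $\mathsf h(\tau_0)\le\frac52\mathsf v(\tau_0)$.
With \eqref{eq:step1}, this proves the lemma.
\end{proof}

It remains to bound the posterior variance by $I(\pi)$.
We do this with a Cram\'er-Rao estimate, a tool also used in \cite{Metric} to study related Dirichlet forms as $\eps\to0$.

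\begin{proof}[Proof of Theorem~\ref{thm:main} under {\rm(Q)}]
By \eqref{eq:hessian}, the gradient of $u=\bar A-B$ is $b$-Lipschitz.
So Lemma~\ref{lem:heat} applies with $M=\beta+b$.
Let $m=PQu$.
Conditioning on $Y$ splits the dissipation as
\[
I(\pi)=\int(u-m)^2d\rho+\int\Var_{\pi(\cdot|y)}(Qu)\,\rho(dy)=:I_1+I_2.
\]
By \eqref{eq:moments}, $Qu$ grows at most quadratically.
Hence $m$ is smooth, with $\nabla m(y)=\eps^{-1}\Cov_{\pi(\cdot|y)}(Qu,X)$.
The Cauchy-Schwarz inequality and \eqref{eq:hessian} give $|\nabla m|^2\le b\Var_{\pi(\cdot|y)}(Qu)$, so $\int|\nabla m|^2d\rho\le bI_2$.

Write $u=(u-m)+m$ and apply the Poincar\'e inequality of $\rho_{\tau_0}^z$ to $m$.
This yields
\[
\mathsf v(\tau_0)\le\big(\sqrt{I_1}+\sqrt{2\tau_0bI_2}\big)^2\le(1+2\tau_0b)\,I(\pi)\le\tfrac53I(\pi).
\]
Therefore $H(\rho|\nu)\le\frac{25}6\big(1+3\sigma^2(\beta+b)\big)I(\pi)$, which implies the claim.
\end{proof}

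\subsection{Optimality and necessity of the classical inequality}

We now show that, for suitable sources, the Sinkhorn LSI at time zero reduces to the classical one as $\eps\to0$.

\begin{theorem}[Low-temperature limit]
\label{thm:limit}
Let $\nu$ be any probability measure on $\R^d$, and let $c=|x-y|^p/p$ with $p\in\{1,2\}$.
Let $f\in C_c^\infty(\R^d)$ and $Z=\int e^fd\nu$.
There are sources $\mu_\eps$, supported within distance $1$ of $\supp\nu$, for which the coupling with $g=0$ satisfies
\[
\lim_{\eps\to0}H(\rho|\nu)=\frac{\Ent_\nu(e^f)}Z,\qquad
\limsup_{\eps\to0}\frac{I(\pi)}{\eps^{2/p}}\le\frac{\kappa_p}Z\int|\nabla f|^2e^fd\nu,
\]
where $\kappa_1=d+1$ and $\kappa_2=1$.
\end{theorem}

\begin{proof}
The probability density $k_\eps(x)\propto e^{-|x|^p/(p\eps)}$ is even, with covariance $\kappa_p\eps^{2/p}\,{\rm Id}$ and fourth moment $O(\eps^{4/p})$.
Its mass outside the unit ball is exponentially small.
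Let $X$ be the closed $1$-neighborhood of $\supp\nu$, and define the probability measure
\[
\pi(dx,dy)=Z_\eps^{-1}1_X(x)\,e^{f(x)}k_\eps(x-y)\,dx\,\nu(dy).
\]
Let $\mu_\eps$ be its left marginal.
Since $\pi(dy|x)\propto e^{-c/\eps}\nu(dy)$, this is the coupling with source $\mu_\eps$ and $g=0$.
By Taylor expansion, uniformly for $y\in\supp\nu$,
\[
u(y)+\log Z_\eps=\log\int_Xe^{f(x)}k_\eps(x-y)\,dx=f(y)+O(\eps^{2/p}).
\]
Thus $Z_\eps\to Z$, and the first limit follows.
Since $Q$ is an orthogonal projection, $I(\pi)\le\E_\pi[(u(Y)+\log Z_\eps-f(X))^2]$.
The expression being squared equals $\nabla f(Y)\cdot(Y-X)+O(|X-Y|^2+\eps^{2/p})$, and $e^{f(x)}=e^{f(y)}+O(|x-y|)$.
Integrating against $k_\eps$ gives the second claim.
\end{proof}

\begin{corollary}[Sharp orders and a characterization]
\label{cor:sharp}
Let $\lambda_*(\eps)$ be the largest constant for which \eqref{eq:lsi} holds along the flow from $g_0=0$, for all sources supported within distance $1$ of $\supp\nu$.
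Suppose that $\nu$ is not a Dirac mass.
\begin{enumerate}
\item If $\nu$ satisfies {\rm(S1)} or {\rm(S2)} and $c=\frac12|x-y|^2$, then $\lambda_*(\eps)\asymp\eps$ as $\eps\to0$.
\item If $\nu$ satisfies a classical LSI and $c=|x-y|$, then $\lambda_*(\eps)\asymp\eps^2$ as $\eps\to0$.
\item Conversely, let $\nu$ be arbitrary and $c=|x-y|$.
Suppose that $H(\rho|\nu)\le C\eps^{-2}I(\pi)$ at $g=0$, for all such sources and all small $\eps$.
Then $\nu$ satisfies ${\rm LS}(2C(d+1))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:main}, with $L=D+1$, $\Lambda=1$ in (1) and $L=1$ in (2).
The upper bounds follow from Theorem~\ref{thm:limit}, applied to any $f$ which is not $\nu$-a.e.\ constant.
For (3), Theorem~\ref{thm:limit} gives $\Ent_\nu(e^f)\le C(d+1)\int|\nabla f|^2e^fd\nu$ for every $f\in C_c^\infty(\R^d)$.
\end{proof}

\begin{remark}
\label{rem:gauss}
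Gaussians show that the constant under (Q) is sharp up to a universal factor.
Let $\nu=\mathcal N(0,{\rm Id})$, $g=0$ and $\theta=\eps/(1+\eps)$.
Given $X$, the variable $Y$ has law $\mathcal N(\bar X,\theta\,{\rm Id})$, where $\bar X=X/(1+\eps)$.
If $\mu=\mathcal N((1+\eps)a,(1+\eps){\rm Id})$ with $a\ne0$, then $\rho=\mathcal N(a,{\rm Id})$ and $u=a\cdot y-|a|^2/2$.
So $H(\rho|\nu)/I(\pi)=1/(2\theta)$, while \eqref{eq:constants} gives at most $31/\theta$, for all $\eps$ and $d$.

If instead $d=1$ and $\mu=\nu$, then $\rho$ is centered with variance $(1+\eps+\eps^2)/(1+\eps)^2<1$.
Hence $u=-ky^2+{\rm const}$ with $k>0$, and
\[
\E_\pi[(u-Qu)^3]=-k^3\big(24\,\theta^2\,\E[\bar X^2]+8\theta^3\big)<0.
\]
Thus \eqref{eq:SS} fails at $t=0$ for every $\eps$, whereas Theorem~\ref{thm:main} applies.
\end{remark}

\section{Applications}

We give two uses of a constant $\lambda$ which is known in advance.

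\begin{example}[Convergence of the coupling]
Theorem 1 of \cite{SS} gives contraction in the Fisher-Rao metric under a coercivity hypothesis.
In our settings, convergence in that metric follows from the LSI by the argument of Otto and Villani \cite{OV}.
Identify $\pi_t$ with its density with respect to $\mu\otimes\nu$, and write $H_t=H(\rho_t|\nu)$.
Since $\partial_t\log\pi_t=-(u-Qu)$, we have, as long as $H_t>0$,
\[
\norm{\partial_t\sqrt{\pi_t}}_{L^2(\mu\otimes\nu)}=\tfrac12\sqrt{I(\pi_t)}\le\frac{I(\pi_t)}{2\sqrt{2\lambda H_t}}=-\frac1{\sqrt{2\lambda}}\frac d{dt}\sqrt{H_t}.
\]
So the trajectory has finite length, and converges to some $\pi_\infty\in\Pi(\mu,\nu)$ with
\[
\norm{\sqrt{\pi_t}-\sqrt{\pi_\infty}}_{L^2(\mu\otimes\nu)}^2\le\frac{H_t}{2\lambda}\le\frac{e^{-2\lambda t}H_0}{2\lambda}.
\]
To identify the limit, note that under (Q) the vectors $\nabla B_{g_t}(0)$ stay bounded.
Otherwise, as $\nu$ has full support, every $\pi_t(dy|x)$ would escape to infinity along a subsequence, contradicting $\rho_t\to\nu$.
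In each setting, then, a subsequence of the $g_t$ converges locally uniformly, modulo constants, to some $g_\infty\in\G$.
By dominated convergence $\pi_\infty=\pi_{g_\infty}$, so $\pi_\infty$ solves the Schr\"odinger system.
\end{example}

\begin{example}[Latent spaces and stopping times]
The design and stopping rules proposed in \cite{SS} take the LSI constant as an input.
Let $\mu$ be any data distribution and $\nu$ a log-concave latent distribution, both supported in a convex body of diameter $D$, with the quadratic cost.
Then (S1) holds with $K=3D^2/\eps$, and $H_0\le\sup u\le K$.
The flow therefore reaches $H_t\le\delta$, for $0<\delta<K$, by the time
\[
t=(3+1100K)\log(K/\delta),
\]
whatever the dimension and the number of data points.

In the opposite direction, let $\mu$ be standard Gaussian noise.
Let $\nu$ be a data distribution in a ball of radius $R$, convolved with $\mathcal N(0,s^2\,{\rm Id})$.
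Then (Q) holds with $\beta=\max\{s^{-2},R^2s^{-4}\}$, and with $\sigma$ depending only on $R$ and $s$ \cite{CCN}.
So $\lambda$ is of order $\eps$ uniformly in the dimension, even for multimodal targets.
\end{example}

\section{Discussion}

The curvature which makes the Sinkhorn flow relax can be read from the marginals.
If $\nabla^2V\ge1/\sigma^2$, then $\nu$ satisfies ${\rm LS}(\sigma^2)$, and Theorem~\ref{thm:main} transfers this to the nonlocal Dirichlet form.
On a convex body, convexity of $V$ is enough.
The price of the transfer is the Fisher information of the kernel $\pi(dx|y)$, whose integral along segments is of order $1/\eps$ for semiconcave costs.
This gives a criterion in terms of the marginals, as sought in \cite{SS}.
It bypasses \eqref{eq:SS} rather than verifying it, and does not cover every cost to which that conditional criterion could apply.

Several questions remain.
We have not optimized the numerical constants, and under (S2) the constant depends on the domain, and hence on the dimension.
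Under (Q) we do not know the weakest conditions on $\mu$, or on the smoothness of $V$, which preserve the order $\eps$.
Finally, Corollary~\ref{cor:sharp} identifies the targets which give order $\eps^2$ for the distance cost.
It would be interesting to describe in the same way those which give order $\eps$ for the quadratic cost.

\end{document}
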